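\documentclass[a4paper]{article}
\usepackage{amssymb,amsthm,amsmath}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{coro}[thm]{Corollary}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}

\title{A Short Proof of the Inverse Formula and Spectral Theorem\\
of Xiang, Zhang and Zou\\
for Edge Element Saddle-point Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xiang, Zhang and Zou found an explicit inverse of the edge element saddle-point
matrix of the time-harmonic Maxwell equations, turned it into a preconditioner,
and bounded the preconditioned eigenvalues. We deduce these results from one
elementary identity, in which the inner solver is an arbitrary matrix. As in
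their work, the saddle-point matrix is assumed nonsingular and the discrete
curl-free fields are gradients. The inverse formula is obtained for a real wave
number $k$ and any parameter $\eta\ne k^2$, without using the known formula for
$k=0$. For $\eta>k^2$, the same identity gives all eigenvalues of the
preconditioned matrix in terms of the discrete Maxwell eigenvalues. This matrix
is positive definite in a suitable inner product exactly when $k^2$ lies below
the smallest positive discrete Maxwell eigenvalue.
\end{abstract}

{\bf Keywords}: Maxwell equations, saddle-point matrices, preconditioning.

{\bf AMS subject classifications}: 65F10, 65N22, 65N30

\section{Introduction}
This note concerns the saddle-point system
\begin{equation}\label{eq:K}
\cK\begin{pmatrix}u\\p\end{pmatrix}\equiv
\begin{pmatrix}A-k^2M&B^T\\B&0\end{pmatrix}\begin{pmatrix}u\\p\end{pmatrix}
=\begin{pmatrix}f\\g\end{pmatrix},
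\end{equation}
with $A,M\in\mathbb{R}^{n\times n}$, $B\in\mathbb{R}^{m\times n}$, $m\le n$ and
$k\in\mathbb{R}$. Throughout, $M$ is symmetric positive definite, $A$ is
symmetric positive semidefinite with $\dim\ker(A)=m$, and $\cK$ is nonsingular.
We also assume that the blocks are related by
\begin{equation}\label{eq:struct}
B^T=MC,\quad\text{where the columns of $C\in\mathbb{R}^{n\times m}$
form a basis of $\ker(A)$}.
\end{equation}
The matrix $L=BC=C^TB^T=C^TMC$ is then symmetric positive definite.

This is the setting of Xiang, Zhang and Zou \cite{XZZ}. It comes from the
time-harmonic Maxwell equations in mixed form,
\[
\nabla\times\nabla\times u-k^2u+\nabla p=J,\quad \nabla\cdot u=0
\quad\text{in }\Omega,\qquad
u\times\nu=0,\quad p=0\quad\text{on }\partial\Omega,
\]
on a simply connected Lipschitz polyhedron $\Omega$ with connected boundary and
outer normal $\nu$. With N\'ed\'elec edge elements for $u$ and the matching nodal
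elements for $p$, the matrices $A$, $M$ and $L$ are the curl-curl matrix, the
mass matrix and the discrete Laplacian. The columns of $C$ express the gradients
of the nodal basis functions in the edge basis; see \cite{EG,GS}. The eigenvalue
bounds are stated in terms of a constant $\bar\alpha>0$ such that
\begin{equation}\label{eq:alpha}
v^TAv\ge\bar\alpha\,v^TMv\qquad\forall\,v\in\ker(B).
\end{equation}
On shape-regular meshes, $\bar\alpha$ can be chosen independently of the mesh
size \cite[Theorem 4.7]{H}. As in \cite{XZZ}, this classical fact is what makes
the bounds uniform in the mesh. It plays no part in the proofs below.

For $k=0$, Estrin and Greif \cite{EG} expressed $\cK^{-1}$ by means of $C$ and
$L$, and obtained from it an indefinite preconditioner suitable for the CG method.
Block diagonal and block triangular preconditioners for \eqref{eq:K} had been
analyzed by Greif and Sch\"otzau \cite{GS} and by Zeng and Li \cite{ZL}. Later
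studies of singular leading blocks include \cite{BGT,BG,GW}.

The main result of \cite{XZZ} extends the construction of \cite{EG} to $k\ne0$.
To describe it, we take a real parameter $\eta$ and write
\[
F=A-k^2M,\qquad S=F+\eta B^TL^{-1}B,\qquad H=F+\eta M.
\]
For any $X\in\mathbb{R}^{n\times n}$ we set
\begin{equation}\label{eq:Q}
\cQ(X)=\begin{pmatrix}
X(I-B^TL^{-1}C^T)&CL^{-1}\\ L^{-1}C^T&k^2L^{-1}
\end{pmatrix}.
\end{equation}
The result has two parts. The first is the formula $\cK^{-1}=\cQ(S^{-1})$ for
$\eta\ne k^2$ \cite[Theorem 2.3 and (2.16)]{XZZ}. The second concerns the
preconditioner $\cP^{-1}=\cQ(H^{-1})$ for $\eta>k^2$: the matrix $\cP^{-1}\cK$
has the eigenvalue $1$ with algebraic multiplicity $2m$, and its other
eigenvalues lie between $(\bar\alpha-k^2)/(\bar\alpha+\eta-k^2)$ and $1$
\cite[Theorem 3.5]{XZZ}. A journal version, with Liang, appeared as \cite{LXZZ}.
Our theorem numbers and our comparison of proofs refer only to the arXiv text.

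The proof in \cite{XZZ} starts from the inverse for $k=0$, adds an unknown
correction to each of its four blocks, and solves the resulting coupled matrix
equations, using the invertibility of $F$. Separate arguments then treat the
matrix $S$, the product $\cP^{-1}\cK$ and definiteness. For the eigenvalues, the
reader is referred to an adaptation of \cite[Theorem 5.1]{GS}.

We replace these steps by a single evaluation of $\cQ(X)\cK$, made before $X$ is
chosen (Lemma~\ref{lem:key}). The choice $X=S^{-1}$ gives the inverse, and the
choice $X=H^{-1}$ gives the spectrum. There are no matrix equations to solve,
$F$ need not be invertible, and the formula for $k=0$ becomes a special case.
The only tool besides elementary matrix algebra is the spectral theorem for
symmetric matrices.

The ingredients are known. The splitting $\mathbb{R}^n=\ker(B)\oplus\ker(A)$ is
the discrete Helmholtz decomposition used in \cite{EG,GS,XZZ}, and multiplication
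by $C^T$ is the usual way to isolate the multiplier. The product $\cQ(X)\cK$ was
computed for $X=H^{-1}$ in \cite[Theorem 3.1]{XZZ}, following \cite{EG}.
Reduction to $\ker(B)$ is the idea of the null-space method \cite{BGL}, and of
the analysis of constraint preconditioners by Keller, Gould and Wathen
\cite{KGW}. Our contribution is the observation that one short computation, with
$X$ left free, proves both parts of the result.

Section~\ref{sec:inv} contains the identity and the inverse formula.
Section~\ref{sec:prec} treats the preconditioner and its spectrum, and
Section~\ref{sec:num} compares the outcome with the experiments of \cite{XZZ}.
The Appendix gives a direct proof of the nonsymmetric inverse formula of that
paper.

\section{Deriving the inverse of $\cK$}\label{sec:inv}
We begin with two consequences of \eqref{eq:struct}.

\begin{prop}\label{prop:basic}
{\rm(i)} Every $u\in\mathbb{R}^n$ can be written uniquely as $u=v+Cq$ with
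$v\in\ker(B)$ and $q\in\mathbb{R}^m$.

{\rm(ii)} The symmetric matrices $F$, $S$ and $H$ satisfy
\begin{equation}\label{eq:onC}
FC=-k^2B^T,\qquad SC=HC=(\eta-k^2)B^T.
\end{equation}
\end{prop}

\begin{proof}
The condition $B(u-Cq)=0$ means $q=L^{-1}Bu$, which proves (i). Part (ii) follows
from $AC=0$, $MC=B^T$ and $BC=L$.
\end{proof}

The next lemma is the identity on which the rest depends.

\begin{lem}\label{lem:key}
For any $X\in\mathbb{R}^{n\times n}$, $v\in\ker(B)$ and $p,q\in\mathbb{R}^m$,
\begin{equation}\label{eq:key}
\cQ(X)\,\cK\begin{pmatrix}v+Cq\\p\end{pmatrix}
=\begin{pmatrix}XFv+Cq\\p\end{pmatrix}.
\end{equation}
\end{lem}

\begin{proof}
By \eqref{eq:onC}, the matrix $\cK$ sends $(v+Cq,p)$ to $(f,g)$ with
\[
f=Fv+B^T(p-k^2q),\qquad g=Lq.
\]
Since $C^TFv=-k^2Bv=0$, we have $L^{-1}C^Tf=p-k^2q$, and hence
$(I-B^TL^{-1}C^T)f=Fv$. The two block rows of \eqref{eq:Q} therefore give
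$XFv+Cq$ and $(p-k^2q)+k^2q=p$.
\end{proof}

Together with Proposition~\ref{prop:basic}(i), the lemma shows that
\begin{equation}\label{eq:crit}
\cQ(X)=\cK^{-1}\quad\Longleftrightarrow\quad XFv=v\ \text{ for all }v\in\ker(B).
\end{equation}
We can now prove the first part of the main result.

\begin{thm}\label{thm:inv}
Let $\cK$ be nonsingular and $\eta\ne k^2$. Then $S=A+\eta B^TL^{-1}B-k^2M$ is
nonsingular, and
\begin{equation}\label{eq:inv}
\cK^{-1}=\begin{pmatrix}T&CL^{-1}\\L^{-1}C^T&k^2L^{-1}\end{pmatrix},
\end{equation}
where
\begin{equation}\label{eq:T}
T=S^{-1}(I-B^TL^{-1}C^T)=S^{-1}-\frac{1}{\eta-k^2}\,CL^{-1}C^T.
\end{equation}
Moreover,
\begin{equation}\label{eq:FT}
(A-k^2M)T=I-B^TL^{-1}C^T,\qquad BT=0.
\end{equation}
\end{thm}

\begin{proof}
Note that $S$ and $F$ agree on $\ker(B)$. If $Su=0$, then
$(\eta-k^2)Bu=C^TSu=0$ by \eqref{eq:onC}. Thus $Bu=0$ and $Fu=0$, so $\cK$
annihilates $(u,0)$, and $u=0$. Hence $S^{-1}$ exists, and \eqref{eq:crit} gives
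$\cK^{-1}=\cQ(S^{-1})$. The second form of $T$ follows from
$S^{-1}B^T=C/(\eta-k^2)$, which is \eqref{eq:onC} again. Finally,
\eqref{eq:FT} is the first block column of $\cK\cK^{-1}=I$.
\end{proof}

The criterion \eqref{eq:crit} explains why $\eta$ is free in \eqref{eq:T}: it
multiplies a term that vanishes on $\ker(B)$. For the excluded value $\eta=k^2$
we have $S(v+Cq)=Fv$, which is zero only if $v=0$, since $\cK$ is nonsingular.
So $\ker(S)=\ker(A)$ in that case, as stated in \cite[Theorem 2.4]{XZZ}.

In \cite{XZZ}, the right-hand side of the first equation in \eqref{eq:FT} is
expressed through the inverse for $k=0$. We recover that form too, along with the
formula of \cite{EG}. Let $\cA$ denote the matrix $\cK$ with $k=0$.

\begin{coro}\label{cor:zero}
The matrix $\cA$ is nonsingular. For any $\eta\ne0$, the leading block of
$\cA^{-1}$ is
\[
V=(A+\eta B^TL^{-1}B)^{-1}-\eta^{-1}CL^{-1}C^T,
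\]
and $(A-k^2M)T=AV$ for every $k$ for which $\cK$ is nonsingular.
\end{coro}

\begin{proof}
If $\cA$ annihilates $(u,p)$, then $Lp=C^T(Au+B^Tp)=0$. So $p=0$ and
$u\in\ker(A)\cap\ker(B)=\{0\}$. Theorem~\ref{thm:inv} thus applies with $k=0$.
It gives the formula for $V$, and $AV=I-B^TL^{-1}C^T$.
\end{proof}

\section{The preconditioner and its spectral properties}\label{sec:prec}

\subsection{Zero wave number}
The solver of \cite[Section 3.1]{XZZ} corresponds to another choice of $X$. Let
$k=0$, and let $A^+$ assign to each $b$ in the range of $A$ some solution of
$Au=b$. For $v\in\ker(B)$ we have $A^+Av=v+Cq$ for some $q$, so
$(I-CL^{-1}B)A^+Av=v$. By \eqref{eq:crit},
\[
\cA^{-1}=\cQ\big((I-CL^{-1}B)A^+\big),
\]
which is \cite[(3.3)]{XZZ}. Here $A^+$ may be nonlinear, because the proof of
Lemma~\ref{lem:key} only evaluates $X$ at the single vector $Fv$.

\subsection{Arbitrary wave numbers}
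Let $\eta>k^2$. Then $H=A+(\eta-k^2)M$ is symmetric positive definite, and the
preconditioner of \cite{XZZ} is $\cP^{-1}\equiv\cQ(H^{-1})$.

\begin{thm}\label{thm:block}
Let $\cK$ be nonsingular and $\eta>k^2$. Then $\cQ(H^{-1})$ is nonsingular, and
\begin{equation}\label{eq:block}
\cP^{-1}\cK=\begin{pmatrix}H^{-1}S&0\\0&I\end{pmatrix}.
\end{equation}
\end{thm}

\begin{proof}
For $v\in\ker(B)$, \eqref{eq:onC} gives $H^{-1}S(v+Cq)=H^{-1}Fv+Cq$. So
\eqref{eq:block} is \eqref{eq:key} with $X=H^{-1}$. Its right-hand side is
nonsingular by Theorem~\ref{thm:inv}.
\end{proof}

To describe the spectrum, we apply the spectral theorem to $M^{-1/2}AM^{-1/2}$.
It gives $M$-orthonormal vectors $v_1,\dots,v_{n-m}$ that complete the columns of
$C$ to a basis of $\mathbb{R}^n$ and satisfy
\[
Av_j=\mu_jMv_j,\qquad 0<\mu_1\le\dots\le\mu_{n-m}.
\]
The $\mu_j$ are the positive discrete Maxwell eigenvalues; if $m=n$ there are
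none, and we put $\mu_1=\infty$. Since $\mu_jBv_j=C^TAv_j=0$, the $v_j$ lie in
$\ker(B)$, and they form a basis of it by Proposition~\ref{prop:basic}(i).
Consequently, \eqref{eq:alpha} holds if and only if $\bar\alpha\le\mu_1$. The
second part of the main result now follows, with exact values for the
eigenvalues.

\begin{thm}\label{thm:spec}
Let $\eta>k^2$. Then $\cP^{-1}\cK$ is diagonalizable. It has the eigenvalue $1$
with algebraic multiplicity exactly $2m$, and its other eigenvalues are
\begin{equation}\label{eq:lambda}
\lambda_j=\frac{\mu_j-k^2}{\mu_j+\eta-k^2},\qquad j=1,\dots,n-m.
\end{equation}
For any $\bar\alpha>0$ satisfying \eqref{eq:alpha},
\begin{equation}\label{eq:bound}
\frac{\bar\alpha-k^2}{\bar\alpha+\eta-k^2}\le\lambda_j<1,
\end{equation}
and the lower bound is strict for all $j$ if and only if $\bar\alpha<\mu_1$.
\end{thm}

\begin{proof}
Take $X=H^{-1}$ in \eqref{eq:key}. With $v=0$, we see that $\cP^{-1}\cK$ fixes
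every vector $(Cq,p)$. These vectors form a space of dimension $2m$. Next,
\[
Fv_j=(\mu_j-k^2)Mv_j=\lambda_jHv_j,
\]
so \eqref{eq:key} shows that $(v_j,0)$ is an eigenvector with eigenvalue
$\lambda_j$. The two families span $\mathbb{R}^{n+m}$. Finally, since
$\eta>k^2\ge0$, the function
\[
\mu\longmapsto\frac{\mu-k^2}{\mu+\eta-k^2}=1-\frac{\eta}{\mu+\eta-k^2}
\]
is strictly increasing and less than $1$ on $(0,\infty)$. This gives the exact
multiplicity and the assertions on \eqref{eq:bound}.
\end{proof}

The lower bound is written as a strict inequality in \cite{XZZ}. The theorem
shows that this is correct for every admissible $\bar\alpha$ except the optimal
one, $\bar\alpha=\mu_1$, where equality occurs. The strict form can always be
arranged, without losing independence of the mesh, by multiplying $\bar\alpha$ by
any fixed factor in $(0,1)$. By \eqref{eq:block}, the eigenvalues of $H^{-1}S$ are
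the $\lambda_j$ and $1$, the latter with multiplicity $m$; this gives
\cite[Lemma 3.4]{XZZ}.

We next determine when the preconditioned matrix meets the hypotheses of the CG
method. The following statement contains \cite[Theorems 3.2 and 3.3]{XZZ}, since
$\bar\alpha\le\mu_1$ and $\mu_1$ does not depend on $\eta$.

\begin{coro}\label{cor:cg}
Let $\eta>k^2$. Then $\cP^{-1}\cK$ is self-adjoint for the inner product
$\langle x,y\rangle=x^T\operatorname{diag}(H,I)\,y$, and the following are
equivalent: {\rm(a)} $S$ is positive definite; {\rm(b)} $\cP^{-1}\cK$ is positive
definite for this inner product; {\rm(c)} $k^2<\mu_1$.
\end{coro}

\begin{proof}
By \eqref{eq:block},
$\langle x,\cP^{-1}\cK y\rangle=x^T\operatorname{diag}(S,I)\,y$. This proves
self-adjointness and the equivalence of (a) and (b). A self-adjoint matrix is
positive definite exactly when its eigenvalues are positive, and by
\eqref{eq:lambda} this means (c).
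\end{proof}

We close with the link to \cite{KGW}. Of the matrix $F$, Lemma~\ref{lem:key} uses
only that it is symmetric and that $FC=-k^2B^T$. The matrix $H-\eta B^TL^{-1}B$
has both properties and agrees with $H$ on $\ker(B)$. Applying the lemma to it,
with $X=H^{-1}$, we find
\[
\cP=\begin{pmatrix}H-\eta B^TL^{-1}B&B^T\\B&0\end{pmatrix}.
\]
So $\cP$ is a constraint preconditioner. The pattern in Theorem~\ref{thm:spec},
with $2m$ unit eigenvalues and $n-m$ eigenvalues from a pencil on $\ker(B)$, is
the one found in \cite{KGW} for that class.

\section{Comparison with numerical experiments}\label{sec:num}
We have made no new computations, but \eqref{eq:lambda} can be compared with the
two-dimensional experiments in \cite[Section 4]{XZZ}. This is only a consistency
check. On the square $(-1,1)^2$, the first positive Maxwell eigenvalue is
$\pi^2/4$, and we use it as an approximation of $\mu_1$.
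Corollary~\ref{cor:cg} then predicts that $S$ loses definiteness near
$k=\pi/2\approx1.571$. The reported change of sign occurs between $k=1.55$ and
$k=1.6$. For $k=1.3$ and $\eta=k^2+1$, formula \eqref{eq:lambda} gives
\[
\lambda_1\approx\frac{\pi^2/4-1.69}{\pi^2/4+1}\approx0.224,
\]
and the reported lower end of the spectrum is about $0.22$.

\appendix
\section{Appendix}
The appendix of \cite{XZZ} extends the inverse formula for $k=0$ to nonsymmetric
matrices with rectangular blocks. It does so by simplifying a published expression
in Moore--Penrose inverses. We show that multiplication by the null-space bases is
enough. For the symmetric case with a nonzero trailing block, see also \cite{BGT}.

The notation here is independent of the previous sections. Let
\[
\cG=\begin{pmatrix}A&B_1\\B_2&D\end{pmatrix},\qquad
A\in\mathbb{R}^{m\times n},\quad B_1\in\mathbb{R}^{m\times s},\quad
B_2\in\mathbb{R}^{t\times n},\quad D\in\mathbb{R}^{t\times s},
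\]
with $m+t=n+s$. Let the columns of $C_r$ be a basis of $\ker(A)$, and the rows of
$C_l$ a basis of the left null space of $A$. Put $L_l=C_lB_1$ and $L_r=B_2C_r$,
and let $\cR$ denote the range.

\begin{thm}
Suppose that $\operatorname{rank}A=n-t$, $\operatorname{rank}B_1=s$,
$\operatorname{rank}B_2=t$, and
\[
\cR(A)\cap\cR(B_1)=\{0\},\qquad \cR(A^T)\cap\cR(B_2^T)=\{0\}.
\]
Then $L_l$, $L_r$ and $\cG$ are nonsingular, and
\begin{equation}\label{eq:Ginv}
\cG^{-1}=\begin{pmatrix}N&C_rL_r^{-1}\\L_l^{-1}C_l&0\end{pmatrix},
\end{equation}
where
\begin{align}
NA&=I-C_rL_r^{-1}B_2,& NB_1&=-C_rL_r^{-1}D,\label{eq:N1}\\
AN&=I-B_1L_l^{-1}C_l,& B_2N&=-DL_l^{-1}C_l.\label{eq:N2}
\end{align}
If $m=n$ and $Y\in\mathbb{R}^{m\times t}$ is such that $A+YB_2$ is nonsingular,
then
\[
N=(A+YB_2)^{-1}(I-B_1L_l^{-1}C_l-YDL_l^{-1}C_l).
\]
\end{thm}

\begin{proof}
Since $\operatorname{rank}A=n-t=m-s$, both $L_l$ and $L_r$ are square. If
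$L_lx=0$, then $B_1x\in\ker(C_l)=\cR(A)$, so $B_1x=0$ and $x=0$. Thus $L_l$ is
nonsingular, and so is $L_r$, by the same argument for $\cG^T$. Now
\begin{equation}\label{eq:two}
\begin{pmatrix}L_l^{-1}C_l&0\end{pmatrix}\cG=\begin{pmatrix}0&I\end{pmatrix},
\qquad
\cG\begin{pmatrix}C_rL_r^{-1}\\0\end{pmatrix}=\begin{pmatrix}0\\I\end{pmatrix}.
\end{equation}
If $\cG$ annihilates $(u,p)$, the first identity gives $p=0$. Then $u=C_rq$ for
some $q$, and $L_rq=B_2u=0$ gives $u=0$. So $\cG$ is nonsingular, and
\eqref{eq:two} displays the last block row and the last block column of
$\cG^{-1}$. This proves \eqref{eq:Ginv}. Equations \eqref{eq:N1} are the first
block row of $\cG^{-1}\cG=I$, and equations \eqref{eq:N2} are the first block
column of $\cG\cG^{-1}=I$. For the last formula, add $Y$ times the second equation
in \eqref{eq:N2} to the first.
\end{proof}

\end{document}
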